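# Level repulsion and the limits of structured PCA for a binary spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is the limiting spectral density of the noise all that an efficient algorithm can exploit? We study a Rademacher spike in rotationally invariant noise whose density $\rho$ comes from a convex polynomial potential $V$. Barbier, Camilli, Mondelli and Sáenz conjectured that their replica formula for the minimum mean-square error (MMSE), and the optimality of their approximate message passing (AMP) algorithm, hold whenever the noise spectrum converges to $\rho$. We keep $\rho$ fixed and let the eigenvalues form a log-gas with repulsion exponent $\beta$. Here $\beta=1$ is their trace ensemble, and $\beta=0$ stands for the i.i.d. eigenvalues of their simulations. For $\beta<1$, a polynomial-time algorithm recovers the spike exactly, up to sign, at every sufficiently large constant signal-to-noise ratio $\lambda$. For $\beta\ge1$ this is impossible: as $\lambda\to\infty$ the limiting MMSE is $\exp(-(1+o(1))\beta\Phi\lambda^2/2)$, where $\Phi=\int V'^2d\rho$, and the same algorithm attains this exponent. AMP cannot exceed the exponent of $\beta=1$. Hence, for every $\beta\neq1$ and all large $\lambda$, AMP is beaten in polynomial time.

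# Part I. Main part

## 1. Introduction

Noise with dependent entries can be easier to remove than white noise. The standard benchmark for this effect is the spiked model
$$Y=\frac{\lambda}{N}XX^\intercal+Z,\qquad Z=O^\intercal\,\mathrm{diag}(D_1,\dots,D_N)\,O, \tag{1}$$
where $O$ is Haar distributed on the orthogonal group.

Barbier, Camilli, Mondelli and Sáenz [1] took $Z$ from a trace ensemble and computed the MMSE by the replica method. They also built an algorithm, BAMP, which improves on the AMP of [4] and numerically matches their prediction. The replica analysis was extended to general potentials in [2] and to rectangular matrices in [5]. Dudeja, Liu and Ma [3] proved that an orthogonal AMP is optimal within a large class of iterative methods, and proposed it as the candidate for the best polynomial-time estimator. For Gaussian noise, optimality of AMP is supported by lower bounds against polynomial estimators [6, 7].

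In these works on structured noise, the eigenvalues enter only through their limiting density $\rho$. In the discussion leading to its Hypothesis 1, [1] conjectures that nothing else matters: its results should also hold for i.i.d. or deterministic eigenvalues. Its simulations use i.i.d. eigenvalues.

We show that this conjecture fails, even for efficient algorithms, and we determine by how much at large signal-to-noise ratio (SNR). The missing information lies in the eigenvalue spacings, on the scale $1/N$. Subtracting a slightly wrong guess of the spike from $Y$ pushes nearly degenerate noise eigenvalues apart. Their eigenvectors then reveal which signs of the guess are wrong.

Several ingredients have precedents. For non-Gaussian i.i.d. entries, applying the score function to the data raises the effective SNR by the Fisher information [8]. Our algorithm is a spectral analogue. Contracting a discrete iterate towards an oracle error is the scheme of [11]. Lattice methods [10] and exact eigenvalue computations [9] are known to defeat low-degree predictions in other problems. The closest of these examples is [9], a detection problem with Haar eigenvectors and i.i.d. eigenvalues in which one inverse-polynomially small eigenvalue is planted. We know of no earlier efficient estimator that improves on the state evolution of [1, 3] in model (1).

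## 2. Setting and main results

The signal $X$ is uniform on $\{\pm1\}^N$, and $X,O,D$ are independent. Let $V$ be a convex polynomial of degree at least two. For $\beta>0$, let $\mathcal P_\beta$ be the law of $D$ with density proportional to
$$\prod_{k<l}|D_k-D_l|^\beta\,\exp\Big(-\frac{\beta N}{2}\sum_kV(D_k)\Big).$$
The empirical law of $D$ converges to a density $\rho$ that does not depend on $\beta$. Let $\mathcal P_0$ be the law of $N$ independent samples from $\rho$. For every $\beta$ the matrix $Z$ is real symmetric, and $\mathcal P_1$ gives the trace ensemble of [1].

Put $\Phi=\int V'^2d\rho$, the free Fisher information of $\rho$ [16]. For the unit-variance quartic potential $\mu x^2/2+\gamma x^4/4$ of [1], one has $\Phi=\mu+2\gamma$.

The loss of an estimator $\hat P$ is $\frac1{2N^2}\|XX^\intercal-\hat P\|_F^2$, and $\mathrm{MMSE}_N$ is the least expected loss. The parameters $V,\beta,\lambda$ are known and stay fixed as $N\to\infty$. Running times refer to real arithmetic, with an eigendecomposition counted as $O(N^3)$ operations.

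### 2.1 The algorithm

Let $W=\sum_kd_ku_ku_k^\intercal$ be a symmetric matrix, to be thought of as $NZ$. Define
$$S_k=\sum_{l\ne k}\frac1{d_k-d_l},\qquad T_k=\sum_{l\ne k}\frac1{(d_k-d_l)^2},\qquad v_k=V'(d_k/N),$$
$$\sigma_k=(1-\beta)S_k+\frac\beta2v_k,\qquad R_k^2=S_k^2+T_k+v_k^2 .$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. For a level $L\ge1$, set $f_k=\sigma_k\,\chi(R_k^2/L^2)$, with $f_k=f_k\sigma_k=0$ at repeated eigenvalues, and
$$F(W)=\sum_kf_ku_ku_k^\intercal,\qquad \hat J(W)=\frac1N\sum_kf_k\sigma_k .$$
One step of the algorithm maps $x\in\{\pm1\}^N$ to
$$\mathsf T_L(x)=\mathrm{sign}\Big(x+\frac{F(W)x}{2\lambda\hat J(W)}\Big),\qquad W=NY-\lambda xx^\intercal . \tag{2}$$
If $\hat J(W)=0$, it leaves $x$ unchanged. A *round at level $L$* consists of $\lceil\log_2N\rceil+2$ such steps. The starting point is the sign vector of the top eigenvector of $Y$.

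### 2.2 Result 1: Exact recovery under weak repulsion

**Theorem 1.** *Let $0\le\beta<1$. There are constants $L_0,\lambda_0$, depending on $V$ and $\beta$, such that the following holds for every $\lambda\ge\lambda_0$. Run rounds at levels $L_0,2L_0,4L_0,\dots$, ending with the first level above $(\log N)^{2/(1-\beta)}$. The output equals $X$ or $-X$ with probability tending to one. In particular $\mathrm{MMSE}_N\to0$.*

This takes $O(\log N\log\log N)$ eigendecompositions.

### 2.3 Result 2: The optimal error exponent under strong repulsion

Let $\mathcal Q(t)=\mathbb P(\mathcal N(0,1)>t)$. AMP is usually given an informative initialization, so our lower bound allows side information. This means that each $X_i$ is also observed through an independent copy of a fixed channel, with output laws $q_+$ and $q_-$. Put $\kappa_0=\int\min(q_+,q_-)$. Without side information, $\kappa_0=1$.

**Theorem 2.** *Let $\beta\ge1$.*

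*(a) For every $\lambda>0$, $\ \liminf_N\mathrm{MMSE}_N\ge\kappa_0\,\mathcal Q(\lambda\sqrt{\beta\Phi})$.*

*(b) For every $\epsilon\in(0,1)$ there are $L,\lambda_0$ such that, for $\lambda\ge\lambda_0$, the output $\hat x$ of one round at level $L$ satisfies*
$$\limsup_N\frac1{2N^2}\mathbb E\|XX^\intercal-\hat x\hat x^\intercal\|_F^2\le\exp\big(-(1-\epsilon)\beta\Phi\lambda^2/2\big).$$

Thus the optimal exponent is $\beta\Phi/2$, and it is reached in polynomial time. At $\beta=1$ it agrees with the replica value $(\mu+2\gamma)/2$ found in [1].

### 2.4 Result 3: Sub-optimality of message passing

**Corollary 3.** *Let $\beta\neq1$, and fix a side-information channel with $\kappa_0>0$. Suppose the loss of an estimator converges in probability to the same constant under $\mathcal P_\beta$ and under $\mathcal P_1$. Then this constant is at least $\kappa_0\mathcal Q(\lambda\sqrt\Phi)$. For all $\lambda$ above a threshold depending only on $V,\beta,\kappa_0$, algorithm (2) has a strictly smaller limiting error, without using the side information.*

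*Proof.* Clipping the entries of the estimator to $[-1,1]$ makes its loss bounded and does not increase it. Theorem 2(a) at $\beta=1$ then gives the lower bound. Compare it with Theorem 1, or with Theorem 2(b) for an $\epsilon$ such that $(1-\epsilon)\beta>1$. ∎

The state evolution theorems of [1, 3, 4] involve the spectrum only through $\rho$. Applied conditionally on $D$, they show that the corollary covers those algorithms, for any fixed number of iterations and any admissible denoisers.

## 3. Discussion

**Consequences for the conjectures.** For i.i.d. eigenvalues and large $\lambda$, the limiting MMSE is zero, while the error of BAMP is positive. The simulations of [1] therefore test the state evolution of BAMP, but at large SNR BAMP is not Bayes-optimal for the simulated noise.

Our upper bounds hold conditionally on all $D$ in a set of probability $1-o(1)$. They thus also give deterministic spectra, as allowed in [1, 3], on which AMP is beaten by an algorithm that is not told the eigenvalues. The optimality theorem of [3] is not contradicted: its matrix denoisers are fixed continuous functions, whereas $f_k$ depends on $N$ and on the neighbours of $d_k$.

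**What is not claimed.** We treat only the Rademacher prior. The thresholds $\lambda_0$ are not explicit, so we claim no improvement in the range of SNR plotted in [1]. We do not study robustness to additional noise. Nothing here contradicts the replica formula for the trace ensemble itself.

## 4. Methods

This section is an informal guide to Part II.

For $\beta>0$, the matrix $NZ$ has density
$$\mathsf p(W)\propto\prod_{k<l}|d_k-d_l|^{\beta-1}\exp\Big(-\frac{\beta N}2\sum_kV(d_k/N)\Big), \tag{3}$$
and $\sigma_k=-\partial_k\log\mathsf p$. So (2) is a truncated gradient step on the log-likelihood, followed by rounding. Its effective SNR turns out to be $4\lambda^2J_N(L)$, where
$$J_N(L)=\mathbb E\,\hat J(NZ)$$
is a truncated Fisher information.

Near a double eigenvalue, the traceless part of the relevant $2\times2$ block is a vector $z\in\mathbb R^2$ with density proportional to $|z|^{\beta-1}$. Its Fisher information $(\beta-1)^2\int_{|z|<1}|z|^{\beta-3}dz$ is infinite exactly when $\beta<1$. Accordingly, we prove that $J_N(L)\ge cL^{1-\beta}$ for $\beta<1$, and that $4J_N(L)$ approaches $\beta\Phi$ for $\beta\ge1$ (Section 6).

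The main technical step is a first-order expansion of $F$ under a small rank-two perturbation (Section 7). Its failure probability is small enough for a union bound over all sign vectors near $X$. A step at level $L$ then works as soon as the error rate is below a power of $1/L$, and a round brings the rate down to about $\exp(-2\lambda^2J_N(L))$. For $\beta<1$ this allows $L$ to be doubled again and again (Section 8). The same expansion yields the lower bound (Section 9).

# Part II. Supplementary Information

## 5. Notations and preliminaries

Constants $C,c>0$ may depend on $V,\beta,\chi$, and $N$ is large. We write $d=ND$, $\partial_k=\partial/\partial d_k$ and $n_j=\#\{k:d_k\in[j,j+1)\}$ for $j\in\mathbb Z$.

We use the following standard facts [12]. The density $\rho$ is supported on an interval $[a,b]$, where it is a polynomial times $\sqrt{(b-x)(x-a)}$. The empirical law of $D$ converges to $\rho$. For some $C_0$,
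$$\mathbb P(\max_k|D_k|>u)\le e^{-cNu}\qquad(u\ge C_0). \tag{4}$$
For $\beta>0$, integration by parts gives
$$\mathbb E\,\partial_kg=\beta\,\mathbb E\big[g\,(v_k/2-S_k)\big], \tag{5}$$
provided $g$ times the density is absolutely continuous in $d_k$ and the terms are integrable.

Call $d$ *regular* if its entries are distinct, $\max_k|d_k|\le C_0N$, and $\sum_jn_j^q\le C_1N$. The absolute constant $q\ge10$ is fixed in Section 7, and $C_1$ in Lemma 4.

Call an index $k$ *active* if $R_k\le2L$. Otherwise $f_k$ and its derivatives vanish. An active $d_k$ is at distance at least $1/(2L)$ from all other points. Also $|f_k|\le CL$ and $f_k^2\le f_k\sigma_k$.

For weights $w_k$, put $\mathcal C_w(z)=\sum_kw_k/(d_k-z)$, and let $m=\mathcal C_1$. If $E\in\mathbb R$, $|z-E|\le10$, $0<\eta\le1$ and $|z-t|\ge\eta$ with $t$ real, then $|t-E-i|\le12|t-z|/\eta$. Hence
$$\eta\Big|\frac1{t-z}-\frac1{t-E-i}\Big|+\frac{\eta^2}{|t-z|^2}\le C\,\mathrm{Im}\frac1{t-E-i}. \tag{6}$$
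For nonnegative weights, or positive semidefinite matrix weights of fixed size, it follows that
$$\eta\Big\|\sum_{|d_l-z|\ge\eta}\frac{w_l}{d_l-z}\Big\|+\eta^2\!\!\sum_{|d_l-z|\ge\eta}\frac{\|w_l\|}{|d_l-z|^2}+\!\!\sum_{|d_l-E|\le10}\!\!\|w_l\|\le C\|\mathcal C_w(E+i)\|. \tag{7}$$
The number $10$ can be replaced by any constant.

The Hilbert transform is bounded on $L^p$ for $1<p<\infty$ and is of weak type $(1,1)$. This gives
$$\|\mathcal C_w(\cdot+i)\|_{L^p(\mathbb R)}\le CN^{1/p}\max_k\|w_k\|\qquad(d\text{ regular},\ 2\le p\le q), \tag{8}$$
$$\big|\{E:\|\mathcal C_w(E+i)\|>t\}\big|\le\frac Ct\sum_k\|w_k\|. \tag{9}$$
For (8), spread each weight uniformly over its interval $[j,j+1)$. By (6), the error is at most $C\max_k\|w_k\|\sum_jn_j/(1+(j-E)^2)$, which Young's inequality controls.

## 6. Estimates on the noise eigenvalues

For $\beta>0$ the law of the ordered vector $d$ is log-concave, a fact also exploited in [15]. The Hessian of minus its log-density is the quadratic form
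$$\beta\sum_{k<l}\frac{(u_k-u_l)^2}{(d_k-d_l)^2}+\frac\beta{2N}\sum_kV''(D_k)u_k^2 .$$
The Brascamp–Lieb inequality [14] bounds $\mathrm{Var}\,G$ by $\mathbb E\langle\nabla G,\mathrm{Hess}^{-1}\nabla G\rangle$. Suppose that
$$\langle\nabla G,u\rangle=\sum_{k\neq l}c_{kl}\frac{u_k-u_l}{d_k-d_l}+\frac1N\sum_kc_kV''(D_k)u_k .$$
Then Cauchy–Schwarz gives
$$\mathrm{Var}\,G\le C\,\mathbb E\Big[\sum_{k\ne l}c_{kl}^2+\frac1N\sum_kc_k^2V''(D_k)\Big]. \tag{10}$$

**Lemma 4.** *For $\beta\ge0$ and a suitable $C_1$, the vector $d$ is regular with probability $1-O(1/N)$. For $\beta>0$, the variables $b_k=1+|m(d_k+i)|+|v_k|$ satisfy $\mathbb E\sum_kb_k^p\le C_pN$ for every $p\geq1$.*

*Proof.* If $\beta=0$, each $n_j$ is binomial with bounded mean. So $\sum_jn_j^q$ has mean $O(N)$, and variance $O(N)$ by the Efron–Stein inequality.

Let $\beta>0$. We bound moments through the loop equation, as in [13]. Take $z=E+i$ with $|E|\le2C_0N$ and an integer $p\ge3$. Put $h_k=1/(d_k-z)$, $m=m(z)$ and $G=m^{p-2}\bar m^p$. Apply (5) to $g=h_kG$ and sum over $k$. Since $\sum_kh_kS_k=-(m^2-m')/2$, we get
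$$\frac\beta2\,\mathbb E|m|^{2p}=\mathbb E\Big[\Big(\frac\beta2-1\Big)m'G-\frac\beta2G\sum_kh_kv_k+\sum_kh_k\partial_kG\Big].$$
Here $|m'|\le|m|$ and $\sum_k|h_k\partial_kG|\le2p|m|^{2p-2}$. Writing $v_k=V'(z/N)+(v_k-V'(z/N))$ gives
$$\Big|\sum_kh_kv_k\Big|\le C|m|+C(1+\max_k|D_k|)^{\deg V}.$$
By Hölder's inequality and (4), $\mathbb E|m|^{2p}\le C_p$.

By (7), both $n_j$ and $|m(d_k+i)|$ for $d_k\in[j,j+1)$ are at most $C|m(j+i)|$. Summing over $|j|\le2C_0N$, and using (4) with $|m|\le N$ for the remaining points, proves the bound on the $b_k$. It also gives $\mathbb E\sum_jn_j^p\le C_pN$.

Finally, let $\phi$ be smooth with $1_{[-1,1]}\le\phi\le1_{[-2,2]}$. The statistic $\sum_k(\sum_l\phi(d_k-d_l))^{q-1}$ dominates $\sum_jn_j^q$ and has mean $O(N)$. By (10), its variance is at most $C\,\mathbb E\sum_jn_j^{2q}=O(N)$. Apply Chebyshev's inequality. ∎

Define
$$\mathcal D(d)=\frac1N\sum_k(\partial_kf_k+f_kS_k).$$

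**Lemma 5.** *Let $\beta\ge0$ and $1\le L\le(\log N)^K$ with $K$ fixed. With probability $1-O(N^{-1/4})$, both $\hat J(NZ)$ and $\mathcal D(d)$ are within $N^{-1/4}$ of $J_N(L)$.*

*Proof.* For $\beta>0$, (5) with $g=f_k$ gives $\mathbb E\mathcal D=J_N(L)$. For $\beta=0$, integration by parts gives $|\mathbb E\partial_kf_k|\le CL\|\rho'\|_{L^1}/N$, so $\mathbb E\mathcal D=J_N(L)+O(L/N)$.

Let $U_k=\sum_{l\neq k}(d_k-d_l)^{-3}$. Up to an error $O(L^C)$, both $N\hat J$ and $N\mathcal D$ have the form $\sum_kg(S_k,T_k,U_k,v_k)$. Only active indices contribute, and for them $g$ and its gradient are $O(L^C)$.

If $\beta>0$, then (10) applies with $|c_{kl}|\le CL^C/|d_k-d_l|$ and $|c_k|\le CL^C$ for active $k$, and zero otherwise. The variance is therefore $O(L^CN)$.

If $\beta=0$, inserting or deleting a point $t$ changes the $k$-th term by at most $CL^C\min(1,|d_k-t|^{-1})$. It does so only if $k$ is active before or after the change. Active points are $1/(2L)$-separated, so the total change is $O(L^C\log N)$. By Efron–Stein the variance is $O(L^CN\log^2N)$.

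Chebyshev's inequality concludes in both cases. ∎

**Lemma 6.** *If $0\le\beta<1$, there are $c,L_0>0$ such that $J_N(L)\ge cL^{1-\beta}$ for all large $N$ and all $L\ge L_0$.*

*Proof.* Order the points. For $2\le k\le N-2$, let $I=(d_{k-1},d_{k+2})$, with midpoint $E$. Let $m^\circ$ be $m$ with $d_k$ and $d_{k+1}$ omitted. Call $k$ *nice* if

- $1/A\le|I|\le A$ and $I\subset[-C_0N,C_0N]$;
- $|m^\circ(E+i)|\le A'$;
- in the case $\beta=0$, also $\rho(\cdot/N)\ge1/A$ on $I$.

Niceness does not depend on $d_k,d_{k+1}$. We claim that, for suitable constants $A,A'$, the expected number of nice indices is at least $cN$.

Let $d$ be regular. At most $3C_1N$ pairs of points are at distance less than $1$. So, with $s=\lceil12C_1\rceil$, at least $N/2$ indices satisfy $d_{k+s}-d_k\ge1$. Hence at least $N/(2s)$ consecutive gaps are at least $1/s$.

On the other hand, at most $6C_0N/A$ indices have $|I|>A$. By (7), (8) and Cauchy–Schwarz, $\sum_k|m(d_k+i)|\le CN$, so at most $CN/A$ indices have $|m(d_k+i)|>A$. For $\beta=0$, the expected number of indices with $\rho(D_k)<2/A$ is also at most $CN/A$. Take $A$ large, and then choose $A'$ using (7). Since $\rho$ is uniformly continuous, the claim follows.

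Condition on all points other than $d_k,d_{k+1}$, with $k$ nice. The pair has density proportional to $|x-y|^\beta w(x)w(y)$ on $\{x<y\}\cap I^2$. For $\beta=0$, the weight $w=\rho(\cdot/N)$ is bounded above and below. For $\beta>0$, we have $w=e^{\beta\varphi}$, where
$$\varphi(x)=\sum_{l\ne k,k+1}\log|x-d_l|-\frac N2V(x/N)$$
is concave on $I$. By (7), $|\varphi'|\le C$ on the middle third $I'$ of $I$. So in both cases $\max_Iw\le C\min_{I'}w$.

Thus, with conditional probability at least $cL^{-1-\beta}$, both points lie in $I'$ and their distance $r$ lies in $[2/L,4/L]$. On this event $S_k=-1/r+O(1)$, $T_k=1/r^2+O(1)$ and $v_k=O(1)$. For $L\ge L_0$ this gives $R_k\le L$ and $f_k\sigma_k\ge cL^2$. All the terms $f_k\sigma_k$ are nonnegative, so summing over $k$ proves the lemma. ∎

**Lemma 7.** *If $\beta\ge1$, then*
$$\frac1N\mathbb E\sum_k\sigma_k^2\to\frac{\beta\Phi}4,\qquad\frac1N\mathbb E\sum_k\sigma_k^2\,1(R_k>L)\le CL^{-c}.$$
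*In particular $|4J_N(L)-\beta\Phi|\le CL^{-c}+o(1)$.*

*Proof.* We first show that, for $0<\eta\le1$,
$$\mathbb E\,\#\{k\ne l:|d_k-d_l|\le\eta\}\le CN\eta^{1+\beta}. \tag{11}$$
Use unordered labels and fix $I=[j-1,j+2]$. Given the other points, $(d_1,d_2)$ has density proportional to $|x-y|^\beta w(x)w(y)$, with $w=e^{\beta\varphi}$ as above. Let $m^\circ$ omit $d_1,d_2$, and put
$$A=1+|m^\circ(j+i)|+\max_I|V'(\cdot/N)|.$$
Write $e^\varphi=|P|e^{\varphi_1}$, where $P$ is the monic polynomial whose roots are the other points within distance $5$ of $j$. By (6) and (7), $\deg P\le CA$ and $|\varphi_1'|\le CA$ on $I$.

Take an interval $I_1\subset I$ of length $1/A$ containing a maximizer of $w$ on $I$. On $I_1$ the function $e^{\varphi_1}$ varies by a bounded factor. By Markov's inequality for polynomials, $\max_{I_1}|P'|\le2A(\deg P)^2\max_{I_1}|P|$. Hence $w\ge c\max_Iw$ on a subinterval of length $cA^{-3}$. Comparing the two integrals gives
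$$\mathbb P(d_1,d_2\in I,\ |d_1-d_2|\le\eta\mid\text{rest})\le C\eta^{1+\beta}A^C\,\mathbb P(d_1,d_2\in I\mid\text{rest}).$$
When $d_1\in I$, both $A$ and the number of points in $I$ are at most $Cb_1$. Summing over pairs and over $j$, Lemma 4 yields (11).

Let $\eta_k$ be the minimum of $1$ and the distance from $d_k$ to the other points. By (7), $R_k\le Cb_k/\eta_k$. So (11), Lemma 4 and Hölder's inequality give $\mathbb E\sum_kR_k^p\le C_pN$ for $1\le p<1+\beta$. For $\beta>1$, take $p>2$ and use $|\sigma_k|\le CR_k$ to obtain the tail bound. For $\beta=1$, we have $\sigma_k=v_k/2$, and the tail bound follows from Cauchy–Schwarz and the case $p=1$.

By (4), $N^{-1}\mathbb E\sum_kv_k^2\to\Phi$, which settles the limit for $\beta=1$. Now let $\beta>1$. Identity (5) with $g=v_k$ gives $N^{-1}\mathbb E\sum_kv_kS_k\to\Phi/2$. With $g=S_k$, which is allowed because $\beta>1$, it gives
$$\mathbb E\sum_kT_k=\beta\,\mathbb E\sum_kS_k(S_k-v_k/2).$$
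The terms of $\sum_kS_k^2$ with three distinct indices cancel, so $\sum_kS_k^2=\sum_kT_k$. Therefore $(\beta-1)N^{-1}\mathbb E\sum_kS_k^2\to\beta\Phi/4$. Expanding the square,
$$\frac1N\mathbb E\sum_k\sigma_k^2\to\frac{\beta\Phi}4\big[(\beta-1)+2(1-\beta)+\beta\big]=\frac{\beta\Phi}4 .\qquad∎$$

## 7. Linear response of the matrix denoiser

The next statement concerns a deterministic spectrum.

**Proposition 8.** *There are absolute constants $\alpha\in(0,1/10)$ and $q$, and a constant $\theta_0>0$, with the following property. Let $d$ be regular, $0<\theta\le\theta_0$ and $1\le L\le\theta^{-\alpha}$. Let $\Theta$ be a symmetric $2\times2$ matrix with $\|\Theta\|\le\theta$. Let $(x,y)$ be a uniformly random pair of orthogonal vectors of norm $\sqrt N$, and put*
$$W_0=\mathrm{diag}(d),\qquad W=W_0+(x,y)\,\Theta\,(x,y)^\intercal .$$
*With probability at least $1-C\exp(-N\theta^{3/2})$:*

1. $|y^\intercal(F(W)-F(W_0))x-2N\Theta_{12}\mathcal D(d)|\le N\theta^{1.1}$;
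2. $\|(F(W)-F(W_0))x\|^2\le N\theta^{0.9}$;
3. $|\hat J(W)-\hat J(W_0)|\le\theta^{0.9}$.

*Proof.* We may assume $N\theta^{3/2}\ge1$. Put $\Lambda=\theta^{-\alpha}$ and $q=\lceil2/\alpha\rceil$. Write $a\lesssim b$ if $a\le C\Lambda^{C'}b$, where the exponent $C'$ does not depend on $\alpha$ or $q$. We take $\alpha$ small enough to make all such powers of $\Lambda$ at most $\theta^{-1/100}$, and then take $\theta_0$ small.

*Step 1: Gaussian vectors and clipping.* Let $G=(g,g')$ be an $N\times2$ standard Gaussian matrix with rows $G_k$. Realize $(x,y)=G\Gamma$, where $\Gamma=(G^\intercal G/N)^{-1/2}$. Outside an event of probability $C\exp(-N\theta^{3/2})$,
$$\|\Gamma-\mathrm{Id}\|\le C\theta^{3/4},\qquad\sum_k|G_k|^2\,1(|G_k|>\Lambda)\le8N\theta^{3/2}. \tag{12}$$
The first bound is the standard estimate for the singular values of $G$. The second follows from $\mathbb E\exp(\frac14|G_k|^21(|G_k|>\Lambda))\le1+2e^{-\Lambda^2/4}\le\exp(\theta^{3/2})$. We assume (12) in Steps 2–4.

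Let $\Xi$ be the $N\times4$ matrix with rows $\xi_k=(g_k,\,g_k',\,f_kg_k/L,\,1)$. Let $\Theta'=\Gamma\Theta\Gamma$, and pad $\Theta,\Theta'$ with zeros to size $4\times4$. Then $\|\Theta'-\Theta\|\le C\theta^{7/4}$, and the path $W_t=W_0+t\,\Xi\Theta'\Xi^\intercal$ ends at $W_1=W$.

Split $P_k=\xi_k\xi_k^\intercal$ as $\bar P_k+P_k^\circ$, where $\bar P_k=P_k\min(1,\Lambda^2/|G_k|^2)$. Both parts are positive semidefinite, and
$$\|\bar P_k\|\le C\Lambda^2,\qquad\sum_k\|P_k^\circ\|\le CN\theta^{3/2}.$$
Let $M,\bar M,M^\circ$ denote $\mathcal C_P,\mathcal C_{\bar P},\mathcal C_{P^\circ}$. Note that $m=M_{44}$. The resolvent identity gives
$$M_t:=\Xi^\intercal(W_t-z)^{-1}\Xi=M(1+t\Theta'M)^{-1},$$
$$m_t:=\mathrm{Tr}(W_t-z)^{-1}=m-t\,\mathrm{Tr}\big[\Theta'M'(1+t\Theta'M)^{-1}\big]. \tag{13}$$

*Step 2: the bad part of the spectrum.* In this step all functions are evaluated at $E+i$, and integrals are in $E$. Let
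$$B=\{E:\|\bar M\|>\Lambda^3\ \text{ or }\ \|M^\circ\|>\theta^{1/4}\}.$$
By (8) with $p=q$ and by (9), $|B|\le CN\theta^{5/4}$. Outside $B$, we have $\|M_t\|\le4\Lambda^3$ for all $t\in[0,1]$. We claim that
$$\int_B\|\bar M\|+\int_B\mathrm{Im\,Tr}\,M_0+\int_B\mathrm{Im\,Tr}\,M_1\lesssim N\theta^{9/8}. \tag{14}$$
The first term is at most $|B|^{1-1/q}\|\bar M\|_{L^q}\lesssim N\theta^{9/8}$. The second is bounded by four times the first, plus $\pi\sum_k\mathrm{Tr}P_k^\circ$.

For the third, note that $\int_{\mathbb R}\mathrm{Im\,Tr}\,M_t=\pi\|\Xi\|_F^2$ does not depend on $t$. It therefore suffices to bound the integral over $B^c$ of
$$M_0-M_1=M\Theta'M-M\Theta'M\Theta'M_1 .$$
Integrating (9) gives $\int_{B^c}\|M^\circ\|^2\le CN\theta^{7/4}$, and (8) gives $\int\|\bar M\|^2\lesssim N$. So the cubic term contributes $\lesssim N\theta^2$. Replacing $M$ by $\bar M$ in the quadratic term costs $\lesssim N\theta^{15/8}$.

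The function $\bar M\Theta'\bar M$ is analytic in the upper half-plane and is $O(|z|^{-2})$, so its integral over the whole line vanishes. Its integral over $B^c$ is thus at most $2\theta|B|^{1/2}\|\bar M\|_{L^4}^2\lesssim N\theta^{13/8}$. This proves (14).

Let $d_k(t)$ be the ordered eigenvalues of $W_t$, with unit eigenvectors $u_k(t)$, and put $\xi_k(t)=\Xi^\intercal u_k(t)$. Call $k$ *bad* if $[d_k(t)-1,d_k(t)+1]\subset B$ for both $t=0$ and $t=1$. Call it *good* otherwise. By (14) and $|\xi_k(0)|\ge1$,
$$\#\{k\text{ bad}\}+\sum_{k\text{ bad}}\big(|\xi_k(0)|^2+|\xi_k(1)|^2\big)\lesssim N\theta^{9/8}. \tag{15}$$

*Step 3: good indices.* Let $k$ be good. Choose $E\notin B$ within distance $1$ of $d_k(0)$ or of $d_k(1)$. By (7) applied to $W_t$, every unit eigenvector $u$ with eigenvalue within $10$ of $E$ has $|\Xi^\intercal u|^2\lesssim1$. Such eigenvalues therefore move at speed $\lesssim\theta$. Any eigenvalue that visits $[E-5,E+5]$ thus stays within $1/(100L)$ of its initial position. In particular $|d_k-E|\le2$.

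If another $d_l$ lies within $1/(4L)$ of $d_k$, then $f_k$ vanishes near the whole path.

Otherwise, consider the circle of radius $1/(8L)$ around $d_k$. On it, $\|M\|+\|M'\|\lesssim1$ by (7). By (13), $M_t$ and $m_t$ are then analytic and $\lesssim1$ on the circle for complex $|t|\le t_0$, where $1/t_0\lesssim\theta$. For $t\in[0,1]$, with contour integrals normalized by $2\pi i$,
$$d_k(t)-d_k=-\oint(z-d_k)m_t\,dz,\qquad\xi_k(t)\xi_k(t)^\intercal=-\oint M_t\,dz,$$
$$S_k(t)=-\oint\frac{m_t\,dz}{z-d_k(t)},\qquad T_k(t)=\oint\frac{m_t\,dz}{(z-d_k(t))^2}.$$
Decrease $t_0$, keeping $1/t_0\lesssim\theta$, so that $|d_k(t)-d_k|\le1/(16L)$ on the disc. These four functions, and $v_k(t)$, are then analytic and $\lesssim1$ on the disc. By Cauchy's estimates, their $j$-th derivatives on $[0,1]$ are $\lesssim\theta^j$ for $j=1,2$.

Now $f_k$ is a function of $(S_k,T_k,v_k)$ with $C^2$ norm $\lesssim1$. Hence
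$$A_k(t)=f_k(d(t))\,\xi_k(t)\xi_k(t)^\intercal$$
satisfies $\|\dot A_k\|\lesssim\theta$ and $\|\ddot A_k\|\lesssim\theta^2$. Together with (15), this gives
$$\|\Xi^\intercal(F(W)-F(W_0))\Xi\|\lesssim N\theta, \tag{16}$$
$$\Big\|\Xi^\intercal(F(W)-F(W_0))\Xi-\sum_{k\text{ good}}\dot A_k(0)\Big\|\lesssim N\theta^{9/8}. \tag{17}$$

The same reasoning applied to the scalars $f_k\sigma_k$ proves item 3. Applied to $f_k^2$, it proves (16) for $F^2$. Since $F(W_0)g/L$ is a column of $\Xi$, both $g^\intercal F(W)^2g$ and $g^\intercal F(W)F(W_0)g$ differ from $\|F(W_0)g\|^2$ by $\lesssim N\theta$. Hence $\|(F(W)-F(W_0))g\|^2\lesssim N\theta$. Item 2 follows, because $\|x-g\|\le C\theta^{3/4}\sqrt N$ and $\|F\|\le CL$.

*Step 4: the linear term.* First-order perturbation theory gives $\dot A_k(0)=a_k(P,P;\Theta')$, where
$$a_k(P,P';\Theta)=\sum_l\partial_lf_k\,\mathrm{Tr}(\Theta P'_l)\,P_k+f_k\sum_{l\ne k}\frac{P_l'\Theta P_k+P_k\Theta P'_l}{d_k-d_l}.$$
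This vanishes unless $k$ is active. For active $k$, we have $|\partial_kf_k|\lesssim1$, and $|\partial_lf_k|\lesssim(d_k-d_l)^{-2}$ for $l\neq k$. So (7) gives, for positive semidefinite families,
$$\|a_k(P,P';\Theta)\|\lesssim\|\Theta\|\,\|P_k\|\,\|\mathcal C_{P'}(E+i)\|\qquad(|E-d_k|\le2). \tag{18}$$

For good $k$, take $E\notin B$. Then $\|P_k^\circ\|\le C\theta^{1/4}$ by (7), and replacing $P$ by $\bar P$ costs $\lesssim\theta^{5/4}$.

For the other estimates, average (18) over $E\in[d_k-1,d_k+1]$. Each $E$ lies in at most $CL$ of these intervals with $k$ active. The bad indices therefore contribute $\lesssim\theta\int_B\|\bar M\|$ to $\sum_ka_k(\bar P,\bar P;\Theta')$. Likewise, replacing $\Theta'$ by $\Theta$ in this sum costs $\lesssim\theta^{7/4}\sqrt N\|\bar M\|_{L^2}\lesssim N\theta^{7/4}$.

Finally, by (12) and (16), passing from $G$ to $G\Gamma$ costs $\lesssim N\theta^{7/4}$. So (17) yields
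$$\big|y^\intercal(F(W)-F(W_0))x-\mathcal G\big|\lesssim N\theta^{9/8},\qquad\mathcal G:=\sum_ka_k(\bar P,\bar P;\Theta)_{21}. \tag{19}$$

*Step 5: concentration.* The variable $\mathcal G$ is a sum of boundedly many forms $\sum_{k,l}K_{kl}w_kw_l'$, with coefficients $O(\theta)$. Here $w_k,w_k'$ are entries of the upper $2\times2$ block of $\bar P_k$. They are bounded by $\Lambda^2$ and are $2\Lambda$-Lipschitz in $G_k$. The kernel $K_{kl}$ is either $\partial_lf_k$ or $f_k1_{k\neq l}/(d_k-d_l)$. In both cases there are real numbers $c_k$, with $|c_k|\lesssim1$, such that
$$\Big|K_{kl}-\frac{c_k}{d_k-d_l+i}\Big|\lesssim\frac1{1+(d_k-d_l)^2}.$$
Let $\|w\|_\infty\le1$ and $d_k,E\in[j,j+1)$. By (6), both $|(Kw)_k|$ and $|(K^\intercal w)_k|$ are $\lesssim\Psi(E)$, where $\Psi=|\mathcal C_w|+|\mathcal C_{cw}|+|m|$ evaluated at $E+i$. Thus, by (8),
$$\|Kw\|^2+\|K^\intercal w\|^2\lesssim\sum_jn_j\int_j^{j+1}\Psi^2\le\Big(\sum_jn_j^2\Big)^{1/2}\|\Psi\|_{L^4}^2\lesssim N .$$
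So $\mathcal G$ is a Lipschitz function of $G$, with constant $\lesssim\theta\sqrt N$. By Gaussian concentration, $|\mathcal G-\mathbb E\mathcal G|\lesssim N\theta^{5/4}$ with probability at least $1-2\exp(-N\theta^{1/2})$.

By rotation invariance of $G_k$, the upper blocks satisfy
$$\mathbb E\bar P_k=\kappa_1\mathrm{Id},\qquad\mathbb E[\mathrm{Tr}(\Theta\bar P_k)\bar P_k]=\kappa_2\big(2\Theta+\mathrm{Tr}\,\Theta\cdot\mathrm{Id}\big),$$
with $|\kappa_i-1|\le Ce^{-\Lambda^2/4}$. Consequently
$$\mathbb E\mathcal G=2\Theta_{12}\Big(\kappa_2\sum_k\partial_kf_k+\kappa_1^2\sum_kf_kS_k\Big)=2N\Theta_{12}\mathcal D(d)+O(N\theta^2).$$
With (19), this proves item 1. ∎

## 8. Analysis of the algorithm

Fix $X$, and let $\mathrm{dist}$ denote the Hamming distance.

**Proposition 9.** *Fix $\epsilon\in(0,1/2]$ and $J_0,K>0$. There are $\lambda_1,\theta_1>0$ such that the following holds for $\lambda\ge\lambda_1$. Let $1\le L\le(\log N)^K$ satisfy $J:=J_N(L)\ge J_0$, and put*
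$$\delta_L=\Big(\frac{\theta_1L^{-1/\alpha}}{2\lambda}\Big)^2,\qquad\pi_L=\exp\big(-2(1-\epsilon)\lambda^2J\big).$$
*With probability $1-O(N^{-c})$, every $x\in\{\pm1\}^N$ with $\mathrm{dist}(x,X)\le\delta_LN$ satisfies*
$$\mathrm{dist}(\mathsf T_L(x),X)\le\tfrac12\mathrm{dist}(x,X)+\pi_LN .$$

*Proof.* Take $\nu>0$ small in terms of $\epsilon$. Then take $\lambda_1\geq1$ large and $\theta_1\le\theta_0$ small in terms of $\nu$ and $J_0$. Condition on a regular $d$ that satisfies the conclusion of Lemma 5. Put $F_0=F(NZ)$ and $\zeta=F_0X/(2\lambda J)$.

*The oracle noise.* We have $\mathrm{Tr}F_0^2\le N\hat J(NZ)$. By concentration on the sphere, $\|F_0X\|^2\le(1+\nu)NJ$ with probability $1-O(N^{-c})$. The component of $\zeta$ along $X$ then has entries of size at most $\nu$.

By rotation invariance, the remaining component points in a uniform direction of $X^\perp$. Represent this direction as the normalized projection of a standard Gaussian vector $g$. With probability $1-O(N^{-c})$,
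$$|\zeta_i|\le C\nu+(1+C\nu)\frac{|g_i|}{2\lambda\sqrt J}\qquad\text{for all }i.$$
So, for any fixed $C''$ and $\nu$ small enough, the number
$$r_*=\#\{i:|\zeta_i|\ge1-C''\nu\}$$
is dominated by a binomial variable with mean at most $N\pi_L^{1+\epsilon/2}$. Use Chebyshev's inequality if $\pi_L\ge N^{-1/2}$, and Markov's inequality otherwise. In both cases $r_*\le\pi_LN$ with probability $1-O(N^{-c})$.

*A fixed iterate.* Let $\mathrm{dist}(x,X)=r=\delta N$, with $r\ge1$ and $\delta\le\delta_L$. Write $X=x\cos\omega+y\sin\omega$, with $y\perp x$ and $\|y\|^2=N$. Then $\cos\omega=1-2\delta$ and $\sin\omega=2\sqrt{\delta(1-\delta)}$. The matrix in (2) is $W=NZ+(x,y)\Theta(x,y)^\intercal$, where
$$\Theta=\theta\begin{pmatrix}-\sin\omega&\cos\omega\\ \cos\omega&\sin\omega\end{pmatrix},\qquad\theta=\lambda\sin\omega .$$
We have $\sqrt\delta\le\theta\le\theta_1$ and $L\le\theta^{-\alpha}$. So Proposition 8 applies in the eigenbasis of $Z$. Each estimate below fails with probability at most $C\exp(-N\theta^{3/2})$.

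Put
$$\Delta=F(W)x-F_0X=(F(W)-F_0)x+F_0(x-X).$$
Item 2 gives $\|\Delta\|^2\le2N\theta^{0.9}$, and item 3 gives $\hat J(W)=(1+O(\nu))J$. By concentration on the sphere,
$$|y^\intercal F_0y|\le|\mathrm{Tr}F_0|+CLN\theta^{3/4}\le N(\sqrt{2J}+1).$$
Since $x-X=2\delta x-y\sin\omega$, item 1 gives
$$\frac{y^\intercal\Delta}N=2\theta\cos\omega\,\mathcal D(d)+O\big(\theta^{1.1}+L\delta+(\sqrt J+1)\sin\omega\big)=(1+O(\nu))\,2\lambda J\sin\omega .$$

Let $\Delta^\perp$ be the component of $\Delta$ orthogonal to $x$ and $y$. The law of $Z$ is invariant under rotations fixing $x$ and $y$, so the direction of $\Delta^\perp$ is uniform in $\{x,y\}^\perp$. For a fixed set $A$ of $r$ coordinates, concentration on the sphere gives
$$\|\Delta_A^\perp\|^2\le C\|\Delta\|^2(\delta+\theta^{3/2})\le CN\theta^{2.4}\le C\theta^{0.4}\lambda^2r .$$

*The union bound.* Since $\delta\le\theta^2$, the number of pairs $(x,A)$ at distance $r$ is
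$$\binom Nr^2\le\exp\big(2N\delta\log(e/\delta)\big)\le\exp(N\theta^{3/2}/2).$$
Moreover $N\theta^{3/2}\ge N^{1/4}$. So all the estimates hold simultaneously for all $r,x,A$, with probability at least $1-CN\exp(-N^{1/4}/2)$.

*Conclusion.* Using $x+y\sin\omega=X+2\delta x$, we obtain
$$x+\frac{F(W)x}{2\lambda\hat J(W)}=X+(1+O(\nu))\zeta+e_1+e_2 .$$
The vector $e_1$ is a multiple of $x$ with $\|e_1\|_\infty\le\nu$. The vector
$$e_2=O(\nu)\,y\sin\omega+\frac{\Delta^\perp}{2\lambda\hat J(W)}$$
has norm at most $C\nu\sqrt r$ on every set of $r$ coordinates. Hence at most $r/2$ of its entries exceed $2C\nu$ in absolute value. Every other wrong sign of $\mathsf T_L(x)$ is counted by $r_*$, for a suitable $C''$. If $r=0$, then $W=NZ$ and $e_1=e_2=0$, and the same conclusion holds. ∎

Suppose now that $3\pi_L\le\delta_L$, and that a round starts within distance $\delta_LN$ of $X$. Its iterates stay within that distance, and it ends at distance at most $2\pi_LN+1/4$. Distances are integers, so
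$$\text{the round ends at distance at most }3\pi_LN. \tag{20}$$

**Initialization.** With probability tending to one, $\|Z\|\le C_0$. For large $\lambda$, the Davis–Kahan bound shows that the top unit eigenvector of $Y$ is $\pm(aX/\sqrt N+w)$, with $a\ge1/2$, $w\perp X$ and $\|w\|\le C/\lambda$. By rotation invariance, $w$ has a uniform direction in $X^\perp$. Representing it by a Gaussian vector as above, we find that the starting point is within distance $2e^{-c\lambda^2}N$ of $X$ or of $-X$, with probability tending to one. Both signs give the same $Y$, so Proposition 9 applies to either. For fixed $L$ and large $\lambda$, we have $2e^{-c\lambda^2}\le\delta_L$.

**Proof of Theorem 1.** Take $\epsilon=1/2$ and $L_0$ from Lemma 6. Then $\pi_L\le\exp(-c\lambda^2L^{1-\beta})$ for $L\ge L_0$, while $\delta_L$ decays only polynomially in $L$ and $\lambda$. For $\lambda$ large enough, therefore,
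$$3\pi_L\le\delta_{2L}\le\delta_L\qquad\text{for all }L\ge L_0 .$$
Proposition 9 holds simultaneously at the $O(\log\log N)$ levels used. By (20), each round provides a valid starting point for the next. At the last level, $3\pi_LN\le3N\exp(-c\lambda^2\log^2N)<1$, so the output has no errors. ∎

**Proof of Theorem 2(b).** By Lemma 7, choose $L$ with $4J_N(L)\ge(1-\epsilon/3)\beta\Phi$ for large $N$. Apply Proposition 9 with $\epsilon/3$. For large $\lambda$, we have $3\pi_L\le\delta_L$. A sign vector with a fraction $\delta$ of errors has loss $4\delta(1-\delta)\le1$. By (20), the expected loss is at most
$$12\exp\big(-(1-\epsilon/3)^2\beta\Phi\lambda^2/2\big)+o(1).$$
For large $\lambda$ this gives the claimed bound. ∎

## 9. Proof of the lower bound

We prove Theorem 2(a). By exchangeability,
$$\mathrm{MMSE}_N=\frac{N-1}{2N}\,\mathbb E\,\mathrm{Var}(X_1X_2\mid\text{data}).$$
Revealing $X_2,\dots,X_N$ can only lower this quantity. What remains is a test between the two values of $X_1$.

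For two equally likely signs with data densities $p_\pm$, the expected conditional variance is $\int2p_+p_-/(p_++p_-)\ge\int\min(p_+,p_-)$. Independent side information multiplies this lower bound by at least $\kappa_0$.

The two means of $NY$ differ by $\tau_N\Omega$, where
$$\Omega=\frac{xy^\intercal+yx^\intercal}{\sqrt N},\qquad\tau_N=2\lambda\sqrt{1-1/N}.$$
Here $y=\sqrt Ne_1$, and $x$ is $(0,X_2,\dots,X_N)$ rescaled to norm $\sqrt N$. With $\mathsf p$ as in (3), put $\mathsf p_\tau(W)=\mathsf p(W-\tau\Omega)$. It suffices to show that
$$\liminf_N\int\min(\mathsf p,\mathsf p_{\tau_N})\ge2\mathcal Q(\lambda\sqrt{\beta\Phi}). \tag{21}$$

We follow Le Cam's method of local asymptotic normality. Let $W\sim\mathsf p$. The score in the direction $\Omega$ and its truncation are
$$\ell(W)=\frac2{\sqrt N}\sum_k\sigma_k\langle u_k,x\rangle\langle u_k,y\rangle,\qquad\ell_L(W)=\frac2{\sqrt N}\,y^\intercal F(W)x .$$
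They have three properties.

*First,* a uniform orthogonal pair satisfies $\mathbb E(y^\intercal Ax)^2\le2\,\mathrm{Tr}A^2$ for symmetric $A$. So Lemma 7 gives
$$\mathbb E\ell^2\le C,\qquad\mathbb E(\ell-\ell_L)^2\le CL^{-c}. \tag{22}$$

*Second,* fix $L$ and apply item 1 of Proposition 8 with $\theta=2\lambda/\sqrt N$. Together with Lemmas 4 and 5, it gives, for each $\tau\in[0,2\lambda]$ and with uniform bounds,
$$\ell_L(W+\tau\Omega)=\ell_L(W)+4\tau J_N(L)+o_{\mathbb P}(1). \tag{23}$$

*Third,* work in the eigenbasis of $W$ and condition on $d$ and $x$. Then $\ell_L$ is a linear form in the uniform vector $y\in x^\perp$. It is therefore asymptotically centred Gaussian, with variance
$$\frac4N\sum_kf_k^2-4\Big(\frac1N\sum_kf_k\Big)^2+o_{\mathbb P}(1).$$
We have $\sum_kS_k=0$, and $\int V'd\rho=0$ by (5) with $g=1$. Hence $N^{-1}\sum_k\sigma_k\to0$ in probability. By Lemmas 5 and 7, the variance tends to $\beta\Phi$ in probability as $N\to\infty$ and then $L\to\infty$.

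Now fix $A>0$, and put
$$\mathcal A=\{|\ell_L|\le A\},\qquad\omega_\tau=\exp\big(-\tau\ell_L+\tau^2\beta\Phi/2\big).$$
Matrices with a repeated eigenvalue form a set of codimension two. So for almost every $W$, the map $\tau\mapsto\mathsf p_\tau(W)$ is smooth, and
$$\partial_\tau(\omega_\tau\mathsf p_\tau)=\omega_\tau\mathsf p_\tau\big[\ell(W-\tau\Omega)-\ell_L(W)+\tau\beta\Phi\big].$$
Integrating in $\tau$ and changing variables,
$$\int_{\mathcal A}|\omega_{\tau_N}\mathsf p_{\tau_N}-\mathsf p|\le C(A,\lambda)\int_0^{2\lambda}\mathbb E\Big[\big|\ell(W)-\ell_L(W+\tau\Omega)+\tau\beta\Phi\big|\,1_{\mathcal A}(W+\tau\Omega)\Big]d\tau .$$
The variable inside the expectation is bounded in $L^2$, hence uniformly integrable. By (22), (23) and Lemma 7, the right side is at most $C(A,\lambda)L^{-c}+o(1)$. Since $\omega_\tau$ is bounded below on $\mathcal A$,
$$\int\min(\mathsf p,\mathsf p_{\tau_N})\ge\mathbb E\Big[\min\big(1,e^{\tau_N\ell_L-\tau_N^2\beta\Phi/2}\big)1_{\mathcal A}\Big]-C(A,\lambda)L^{-c}-o(1).$$
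Let $N\to\infty$, then $L\to\infty$, then $A\to\infty$. With $g\sim\mathcal N(0,1)$, the right side tends to
$$\mathbb E\min\big(1,e^{2\lambda\sqrt{\beta\Phi}\,g-2\lambda^2\beta\Phi}\big)=2\mathcal Q(\lambda\sqrt{\beta\Phi}).$$
This proves (21). ∎
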